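\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,hmargin=20mm,vmargin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ls}{L_{\mathrm{sc}}}
\newcommand{\Lr}{L_{\mathrm{rot}}}
\newcommand{\ito}{{\infty\to2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Estimating the scalings and rotations of planar curves\\ from their noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

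\begin{document}
\maketitle

\begin{abstract}
We observe $J$ planar curves at $k$ points. Each is the image, under an unknown similarity, of a mean curve plus Gaussian noise. We ask how well the similarities can be estimated when the mean curve is arbitrary and the covariance is unknown, unstructured and arbitrarily large. Since the noise is deformed together with the curve, it can itself be used for registration. We show that the minimax risk for the scalings is of order $1/\min\{k,J\}$. For the rotations modulo $\pi$, under noise whose circularity coefficients are at least $\kappa$, it is of order $\min\{1,\ \kappa^{-2}k^{-1}+\kappa^{-4}J^3(J-k/2)_+^{-4}\}$. For fixed $\kappa$, the rotations can therefore be recovered if and only if $J-k/2\gg k^{3/4}$. The optimal estimator rotates the curves so as to make the sample as anisotropic as possible, by semidefinite programming.
\end{abstract}

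\section{Introduction}

Outlines extracted from images come with an arbitrary position, size and orientation. These effects are usually undone by matching each outline to a common template, and the noise is then an obstacle that has to be small or filtered out. We show that size and orientation can also be read from the noise, however large it is and without knowing its covariance, and we determine how accurately.

\subsection{A deformable model in which the noise is deformed too}

\paragraph{The observations.}
Identify the plane with $\C$, and let $k\ge3$ and $J\ge2$. In the model of Goodall \cite{Goo}, studied for large $k$ by Bigot and Charlier \cite{BC}, one observes
\begin{equation}\label{model}
Y_j=e^{a_j+i\alpha_j}(f+\zeta_j)+b_j\one\ \in\C^k,\qquad j=1,\dots,J.
\end{equation}
Here $f\in\C^k$ is the sampled mean curve, $\one$ is the vector of ones, and $(a_j,\alpha_j,b_j)\in\R\times\R\times\C$ are the scaling, rotation and translation parameters. The $\zeta_j$ are independent copies of a centered Gaussian vector $\zeta\in\C^k\simeq\R^{2k}$ with positive definite covariance $\Sigma$. We treat the deformations as deterministic. Random deformations independent of the noise are covered by conditioning.

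\paragraph{Anisotropy of the noise.}
Let $\Gamma=\E\zeta\zeta^*$ and $\Psi=\E\zeta\zeta^T$. The singular values $1>\kappa_1\ge\dots\ge\kappa_k\ge0$ of $\Gamma^{-1/2}\Psi\bar\Gamma^{-1/2}$ are the \emph{circularity coefficients} of $\zeta$ \cite{EK,SS}. They all vanish exactly when the law of $\zeta$ is invariant under rotations of the plane, and $\zeta$ is then called \emph{circular}. Put
\[
\cC(r,\kappa)=\{\Sigma:\ \kappa_r\ge\kappa\}.
\]
This class does not restrict the noise level. For example, let the two coordinates of $\zeta$ be independent, with covariances $\sigma_1^2\Sigma_0$ and $\sigma_2^2\Sigma_0$. Whatever $\Sigma_0$ is, all the coefficients equal $|\sigma_1^2-\sigma_2^2|/(\sigma_1^2+\sigma_2^2)$. Independent landmarks whose error ellipses have eccentricities bounded below, with arbitrary sizes and orientations, give another example with $r=k$.

\subsection{Two ways of registering the curves}

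\paragraph{Matching the mean curve.}
For fixed $k$, Procrustes means are consistent under isotropic noise and can be inconsistent otherwise \cite{KM,Le}. Bigot and Charlier \cite{BC} let $k$ grow and apply a low-pass filter before the Procrustes step. They also regard the deformations as quantities of interest, and estimate them consistently when $f$ has Sobolev smoothness $s>3/2$ and the largest eigenvalue of $\Sigma$ satisfies
\begin{equation}\label{BCcond}
\gamma_{\max}=o\big(k^{2s/(2s+1)}\big).
\end{equation}
This excludes a basic kind of curve data: if $\zeta$ is a sampled continuous Gaussian process, then $\gamma_{\max}$ is of order $k$.

\paragraph{Matching the noise.}
In \eqref{model}, the part of the data that the filter is designed to remove has been scaled and rotated as well. This suggests the following question. \emph{How well can the individual deformations be estimated with no assumption on $f$ or on the noise level, and how many curves does this take?} The difficulty is that $\Sigma$ has about $2k^2$ unknown entries, which must be learned from curves that are not yet registered and may be fewer than $k$.

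\paragraph{Related work.}
For centered observations that outnumber the dimension, individual scale factors are estimated by the weights of Tyler's estimator \cite{Ty}, whose concentration is studied in \cite{ZCS,RKN}. Our scale estimator is a one-step, leave-out version of it, and the upper bound for the scalings is close to those results. Sample circularity coefficients are used to test circularity from identically distributed observations, also in high dimension \cite{CLM}. Semidefinite programming for the recovery of angles goes back to \cite{Si}, and its analysis through Grothendieck's inequality follows an idea of \cite{GV}. In contrast with the usual synchronization models, our matrix of pairwise comparisons is the entrywise square of a projector, and its entries are dependent. We know of no earlier minimax result on the individual rotations under an unknown covariance.

\subsection{Main contribution}

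Only differences of parameters are identifiable, and angles only modulo $\pi$ (Section \ref{sec:ident}). We therefore use the losses
\[
\Ls(\hat a,a)=\frac1{J^2}\sum_{j,l}(\hat a_j-\hat a_l-a_j+a_l)^2,\qquad
\Lr(\hat\alpha,\alpha)=\frac1{J^2}\sum_{j,l}\sin^2(\hat\alpha_j-\hat\alpha_l-\alpha_j+\alpha_l).
\]
Throughout the paper we fix $\rho\in(0,1)$ and assume $\rho k\le r\le k$ and $0<\kappa\le1-\rho$. The positive constants $c,C$, and those implied by $\asymp$, depend on $\rho$ only. Put
\begin{equation}\label{rate}
J_\star=k-\frac r2,\qquad
\eps(k,J)=\min\Big\{1,\ \frac1{\kappa^2k}+\frac{J^3}{\kappa^4(J-J_\star)_+^4}\Big\},
\end{equation}
so that $\eps(k,J)=1$ for $J\le J_\star$. Note that $\eps(k,J)\ge1/\min\{k,J\}$.

\begin{theorem}\label{main}
In model \eqref{model},
\[
\inf_{\hat a}\ \sup_{\Sigma}\ \sup_{f,a,\alpha,b}\E\,\Ls(\hat a,a)\asymp\frac1{\min\{k,J\}},\qquad
\inf_{\hat\alpha}\ \sup_{\Sigma\in\cC(r,\kappa)}\ \sup_{f,a,\alpha,b}\E\,\Lr(\hat\alpha,\alpha)\asymp\eps(k,J),
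\]
where the infima are over possibly randomized estimators, and $f$ and the deformations are unrestricted.
\end{theorem}

Thus the scalings can be recovered as soon as $k$ and $J$ grow, under any Gaussian noise. The rotations behave differently. Take $r=k$ and fix $\kappa$. They can be recovered if and only if $k\to\infty$ and
\[
(J-k/2)/k^{3/4}\longrightarrow+\infty.
\]
For $k/2+k^{3/4}\le J\le k$ the risk is of order $k^3/(J-k/2)^4$, and for $J\ge k$ it is of order $1/k$. The dependence on $\kappa$ is sharp too: when $J\ge k$, anisotropy can be exploited exactly when $\kappa\gg\max\{k^{-1/2},J^{-1/4}\}$.

As a consequence, when $\eps(k,J)\to0$ the centered mean curve can be estimated under the condition $\gamma_{\max}=o(Jk)$ in place of \eqref{BCcond}; see Theorem \ref{th:curve}. Our results do not contain those of \cite{BC} for fixed $J$. Theorem \ref{main} shows that some restriction on the noise is unavoidable in that case.

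\subsection{Organization of the paper}

Section \ref{sec:lin} treats linear changes of coordinates and identifiability. The estimators are defined in Section \ref{sec:est}. Section \ref{sec:res} states the upper and lower bounds that make up Theorem \ref{main}, and the application to the mean curve. Appendix \ref{app:proofs} contains their proofs, and Appendix \ref{app:lem} the technical lemmas.

\section{Linear structure and identifiability}\label{sec:lin}

\subsection{Linear maps of the landmarks}

Complex linear maps of $\C^k$ commute with the scalings and rotations of the plane. They act on the circularity coefficients as follows.

\begin{lemma}\label{lem:circ}
\emph{(i)} If $L$ is invertible, $L\zeta$ has the same coefficients as $\zeta$. For a suitable $L$, the coordinates $z_i$ of $L\zeta$ are independent, with $\E|z_i|^2=1$ and $\E z_i^2=\kappa_i$.

\emph{(ii)} If $\Sigma\in\cC(r,\kappa)$ and $F$ is an $m\times k$ matrix of rank $m$, then at least $r-2(k-m)$ coefficients of $F\zeta$ are $\ge\kappa$.
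\end{lemma}

\begin{proof}
The matrix $(L\Gamma L^*)^{-1/2}L\Gamma^{1/2}$ is unitary, which gives the invariance. The normal form \cite{EK} comes from Takagi's factorization of a complex symmetric matrix as $U\Lambda U^T$, with $U$ unitary and $\Lambda$ diagonal and nonnegative. By (i), we may assume in (ii) that $\Gamma=I$ and that $F$ selects $m$ coordinates. Then $k-m$ rows and $k-m$ columns of $\Psi$ are deleted. By interlacing, each deletion lowers the number of singular values $\ge\kappa$ by at most one.
\end{proof}

We call a centered Gaussian variable $z$ with $\E|z|^2=1$ and $\E z^2=\kappa$ a \emph{$\kappa$-variable}.

\subsection{What can be identified}\label{sec:ident}

A scaling or rotation common to all curves can be absorbed into $f$ and $\Sigma$, so only the differences $a_j-a_l$ and $\alpha_j-\alpha_l$ are meaningful. If $f=0$, adding $\pi$ to one angle does not change the law of the data. If moreover $\zeta$ is circular, this law does not depend on the angles at all, which is why anisotropy is assumed. Finally, multiplying $\Sigma$ by a large constant preserves $\cC(r,\kappa)$ and hides the translations. We eliminate them and do not try to estimate them.

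\section{The estimating procedure}\label{sec:est}

\subsection{A dimension reduction step}

For $m\le k-1$, let $F_m$ be the $m\times k$ matrix with rows $(k^{-1/2}e^{-2\pi i n\ell/k})_{\ell=1}^k$, where $n$ runs through the first $m$ terms of $1,-1,2,-2,\dots$ These rows are orthonormal and $F_m\one=0$.

This is a low-pass filter, but its purpose is not to reduce the noise. If $J\le k-1$, the centered curves are almost surely linearly independent, and any two such samples differ by an invertible linear map. An estimator invariant under these maps is therefore constant. Discarding frequencies creates linear relations between the curves, and the information lies in these relations.

\subsection{Estimation of the deformation parameters}

\paragraph{Scalings.}
Let $K$ be a large absolute integer, fixed in Section \ref{pf:sc}, and let $n=\min\{k-1,\lfloor(J-2)/K\rfloor\}$. Put $V_l=F_nY_l$. For $j\ge2$, let $I_j$ consist of the first $Kn$ indices other than $1$ and $j$. Define $\hat a_1=0$ and
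\begin{equation}\label{ahat}
\hat a_j=\frac12\log\frac{V_j^*S_j^{-1}V_j}{V_1^*S_j^{-1}V_1},\qquad S_j=\sum_{l\in I_j}\frac{V_lV_l^*}{\|V_l\|^2}.
\end{equation}
If $J<K+2$, we take instead $n=1$ and $S_j=1$.

\paragraph{Rotations.}
Suppose that $J>J_\star$, and let
\begin{equation}\label{mdef}
m=\min\big\{k-1,\ \lfloor(J+J_\star)/2\rfloor\big\}<J.
\end{equation}
Let $V$ be the $m\times J$ matrix with columns $e^{-\hat a_j}F_mY_j$, and let $\hat P=V^*(VV^*)^{-1}V$. Choose
\begin{equation}\label{sdp}
\hat X\in\operatorname{argmax}\Big\{\sum_{j,l}(\hat P_{jl})^2X_{jl}\ :\ X\in\C^{J\times J},\ X\succeq0,\ X_{11}=\dots=X_{JJ}=1\Big\}.
\end{equation}
Draw an index $l$ uniformly and put $\hat\alpha_j=\frac12\arg\hat X_{jl}$. When $J>k^2$, we apply this procedure to subsamples of size $k^2$ and combine the results by Lemma \ref{lem:sub}. When $J\le J_\star$, we put $\hat\alpha=0$. The value of $\kappa$ is never used.

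\subsection{Comparison with Procrustes analysis}

For $X_{jl}=e^{2i(\beta_j-\beta_l)}$, the criterion in \eqref{sdp} is the sum of the squared empirical (uncentered) circularity coefficients of the columns of $V$, after the $j$th column has been rotated by $-\beta_j$. So \eqref{sdp} is the convex relaxation of the rule: \emph{rotate the curves so that the sample is as anisotropic as possible}. Procrustes analysis minimizes the trace of the empirical covariance instead. Anisotropy, which can make Procrustes means inconsistent, is here the source of the information.

\section{Consistency results}\label{sec:res}

\subsection{Upper bounds for the deformation parameters}

\begin{theorem}\label{th:sc}
Let $\delta_j=\hat a_j-(a_j-a_1)$. For all values of the parameters, all $j$ and all $t\ge2$,
\[
\|\delta_j\|_{L^t}\le C_t\min\{k,J\}^{-1/2},
\]
where $C_t$ depends only on $t$. In particular, $\E\Ls(\hat a,a)\le C/\min\{k,J\}$.
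\end{theorem}

\begin{theorem}\label{th:rot}
For all $\Sigma\in\cC(r,\kappa)$, all $f$ and all deformations, $\E\Lr(\hat\alpha,\alpha)\le C\eps(k,J)$.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{th:low}
Fix any $f$, known to the statistician. Let $b=0$, and restrict the parameters to $\Sigma\in\cC(r,\kappa)$ and $|a_j|,|\alpha_j|\le1/25$. The minimax risks for $\Ls$ and $\Lr$ are then at least $c/\min\{k,J\}$ and $c\,\eps(k,J)$ respectively.
\end{theorem}

These three statements prove Theorem \ref{main}. The idea behind the threshold is that anisotropy can be carried by a pair of coordinates, each circular but correlated with the conjugate of the other. The first $J$ rows of the data matrix span $\C^J$, so an unknown covariance can hide every later row. Each hidden row destroys one pair, which leaves $r-2(k-J)=2(J-J_\star)$ nonzero coefficients. The width $k^{3/4}$ comes from the Fisher information that remains when the axes of these coefficients are unknown.

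The covariances used in this argument are very ill-conditioned. We do not determine the rates over smaller classes, such as stationary noise.

\subsection{Estimation of the mean curve}

As in \cite{BC}, suppose now that the deformations are bounded: $|a_j|\le A$ and $|\alpha_j|\le\pi/8$. Let $\check a$ minimize $\Ls(\hat a,\cdot)$ over $[-A,A]^J$, and let $\check\alpha$ minimize $\Lr(\hat\alpha,\cdot)$ over $[-\pi/8,\pi/8]^J$. Subtract from each of these two vectors its mean. For $1\le\lambda\le k-1$, put
\[
\hat f=\frac{\Pi_\lambda\sum_jY_j}{\sum_je^{\check a_j+i\check\alpha_j}},\qquad \Pi_\lambda=F_\lambda^*F_\lambda .
\]
Write $f_0$ for the centered version of $f$, and $\bar a,\bar\alpha$ for the means of the $a_j$ and of the $\alpha_j$.

\begin{theorem}\label{th:curve}
If $\Sigma\in\cC(r,\kappa)$, then
\[
\frac1k\E\|\hat f-f_0\|^2\le C(A,\rho)\Big[\big(\eps(k,J)+\bar a^2+\bar\alpha^2\big)\frac{\|f_0\|^2}k+\frac{\|\Pi_\lambda f-f_0\|^2}k+\frac{\lambda\gamma_{\max}}{Jk}\Big].
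\]
\end{theorem}

For bounded, centered, i.i.d.\ deformations, $\E(\bar a^2+\bar\alpha^2)=O(1/J)$. If $f$ is sampled from a closed Lipschitz curve on a regular grid, Parseval's identity for the increments shows that the second term is $O(\lambda^{-2})$. So if $\eps(k,J)\to0$ and $\gamma_{\max}=o(Jk)$, and $\lambda$ grows slowly enough, then $\hat f$ recovers the centered curve with its size and orientation. The condition on $\gamma_{\max}$ is needed even without deformations: for i.i.d.\ landmark errors of variance of order $\gamma_{\max}$, the Kullback--Leibler divergence between the models of two fixed curves is $O(Jk/\gamma_{\max})$.

\appendix
\section{Proofs}\label{app:proofs}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $D_x$ for the diagonal matrix with diagonal $x$. We put $\|N\|_\ito=\max\{\|Nx\|:x\text{ complex},\ \|x\|_\infty\le1\}$. All projectors are orthogonal.

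Besides the Gaussian Poincar\'e inequality, Bernstein's inequality and the usual bounds on norms of Gaussian matrices, we use the following results.

\begin{itemize}
\item[(T1)] If $g$ is a polynomial of degree at most two in a Gaussian vector, then $\|g\|_{L^t}\le C_t\|g\|_{L^2}$ (hypercontractivity), and $\P(|g|\le x\,\E|g|)\le C\sqrt x$ \cite{CW}.
\item[(T2)] For Haar measure on $U(n)$, or on $SO(n)$ with $n\ge3$, and for the Frobenius metric, a real function $g$ satisfies $\Var g\le Cn^{-1}\E|\nabla g|^2$. If $g$ is $L$-Lipschitz, then $\log\E e^{g-\E g}\le CL^2/n$. Both follow from the log-Sobolev inequality \cite[Theorem 15 and Section 5]{MM}.
\item[(T3)] Let $X_1,\dots,X_N\in\R^n$ be independent, with $\E\exp(|\langle X_i,y\rangle|/\psi)\le2$ for all unit $y$, where $\psi\ge1$. For $t\ge1$, with probability at least $1-e^{-t\sqrt n}$, the matrix with columns $X_i$ has norm at most $C\psi t\sqrt{n+N}+6\max_i\|X_i\|$ \cite[Theorem 2 and Remark 2]{ALPT}.
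\item[(T4)] If the rows of $B$ are unit vectors, then $\|NB\|_F^2\le\frac4\pi\|N\|_\ito^2$. This is the little Grothendieck inequality \cite{Pi}.
\item[(T5)] Consider a smooth model with a scalar parameter and Fisher information at most $\mathcal I$. Under a smooth prior density on an interval, vanishing at the endpoints and with Fisher information $\mathcal I_0$, the quadratic Bayes risk is at least $1/(\mathcal I+\mathcal I_0)$. This is van Trees' inequality \cite{GL}.
\end{itemize}

\subsection{Proof of Theorem \ref{th:sc}}\label{pf:sc}

Let $Z_l=F_n(f+\zeta_l)$, $M=\E Z_lZ_l^*$ and $X_l=M^{-1/2}Z_l$. The $X_l$ are i.i.d.\ Gaussian with $\E X_lX_l^*=I$, so their real covariance is at most the identity. Put $w_l=\tr M/\|Z_l\|^2$, $S=\sum_{l\in I_j}w_lX_lX_l^*$ and $B=S^{-1}/\tr S^{-1}$; if $J<K+2$, put $B=1$. The deformations cancel in \eqref{ahat}, and
\[
2\delta_j=\log X_j^*BX_j-\log X_1^*BX_1,
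\]
with $B$ independent of $X_1$ and $X_j$.

Given $B$, the variable $g=X_1^*BX_1$ has mean $1$ and, by Poincar\'e's inequality, variance at most $4\|B\|_F^2\le4\|B\|\le4$. We have $|\log g|\le2|g-1|(1+|\log g|)$. By (T1), $\|g-1\|_{L^{2t}}\le C_t\|B\|^{1/2}$ and $\|\log g\|_{L^{2t}}\le C_t$. Hence $\E|\delta_j|^t\le C_t\E\|B\|^{t/2}$. Since $n\asymp\min\{k,J\}$, it remains to show that $\|B\|\le C/n$ with probability at least $1-Ce^{-cn}$. We may assume $J\ge K+2$.

Let $X_l'$ equal $X_l$ if $w_l\ge1/12$, and $0$ otherwise. For a unit vector $v$ we have $\E|v^*X_l|^4\le3$, and $\P(w_l<1/12)\le1/12$ by Markov's inequality. So $\E|v^*X_l'|^2\ge1/2$. These squares are uniformly subexponential. By Bernstein's inequality and a net of the sphere, if $K$ is large enough then, with probability at least $1-Ce^{-n}$,
\[
\sum_{l\in I_j}X_l'X_l'^*\succeq\frac{Kn}4I,\qquad \sum_{l\in I_j}X_lX_l^*\preceq2Kn\,I .
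\]
The first inequality gives $\|S^{-1}\|\le48/(Kn)$.

By (T1) there is an absolute constant $\tau$ with $\P(w_l>\tau)\le1/(4K)$. With probability at least $1-e^{-cn}$, at most $n/2$ of the $Kn$ weights exceed $\tau$. The second inequality then shows that at least $n/2$ eigenvalues of $S$ are at most $2\tau Kn$. Thus $\tr S^{-1}\ge1/(4\tau K)$ and $\|B\|\le192\tau/n$. \qed

\subsection{Proof of Theorem \ref{th:rot}}

Since $\Lr\le1$, we may assume that $\eps=\eps(k,J)$ is below a small constant. Then $k$ and $d=J-J_\star$ are large. For $J>k^2$ we have $\eps(k,k^2)\le C\eps(k,J)$, so by Lemma \ref{lem:sub} we may assume $J\le k^2$.

If $Q=WW^*$ is a projector, with $W^*W=I$, define $\Phi_W(M)=\diag(WMW^T)\in\C^J$ for square matrices $M$. With the Frobenius inner product on matrices,
\begin{equation}\label{Phi}
\Phi_W^*x=W^*D_x\bar W,\qquad Q\circ Q=\Phi_W\Phi_W^* .
\end{equation}

\paragraph{Three projectors.}
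Let $\Xi$ and $Z$ be the $m\times J$ matrices with columns $F_m\zeta_j$ and $F_m(f+\zeta_j)$. Let $P_0$, $P_1$, $P_2$ be the projectors on the ranges of $\Xi^*$, $Z^*$ and $D_{e^{-\delta}}Z^*$. Then
\[
(\hat P_{jl})^2=e^{-2i(\alpha_j-\alpha_l)}(P_2)_{jl}^2 .
\]
The $P_i$ are unchanged if $F_m$ is multiplied on the left by an invertible matrix. By Lemma \ref{lem:circ}, we may thus assume that $\Xi$ has the form required in Lemma \ref{lem:signal}. With the notation of that lemma, \eqref{mdef} and Lemma \ref{lem:circ}(ii) give
\[
p=J-m\ge d/2,\qquad s\ge\kappa^2(\min\{r,d\}-2)\ge\kappa^2\min\{r,d\}/2 .
\]
With $q=\min\{m,p\}$ and $\sigma_0=sp^2/J^2$, it follows that
\begin{equation}\label{omega}
\omega:=\frac1{\sigma_0}+\frac{q^2}{J\sigma_0^2}=\frac{J^2}{sp^2}+\frac{q^2J^3}{s^2p^4}\le C\eps .
\end{equation}
Indeed, if $d\le r$, then $q\le p$ gives $\omega\le CJ^3/(\kappa^4d^4)$. If $d>r$, then $p\ge cJ$, $s\ge c\kappa^2k$ and $q\le k$, so $\omega\le C/(\kappa^2k)+C/(\kappa^4J)$.

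Put $Q_i=P_i$ if $m\le p$, and $Q_i=I-P_i$ otherwise. These projectors have rank $q\le J/2$, and $Q_i\circ Q_i-P_i\circ P_i$ is diagonal. Let
\[
T=\tr(Q_0\bar Q_0),\qquad \sigma=T-\frac{q^2}J=\tr(P_0\bar P_0)-\frac{m^2}J,\qquad \nu^2=\frac{T+1}J+\frac{q^2}{J^2}.
\]
The law of $\Xi$ is invariant under right multiplication by $O(J)$, and $T$ is invariant under this action. So Lemma \ref{lem:noise} applies to $Q_0$ conditionally on its orbit. In particular, $\E[Q_0\circ Q_0\mid T]$ is $\theta\one\one^T$ plus a diagonal matrix, where $J(J-1)\theta\ge\sigma-1$. Put $N_0=Q_0\circ Q_0-\E[Q_0\circ Q_0\mid T]$.

\paragraph{The effect of the mean curve.}
The ranges of $\Xi^*$ and $Z^*$ are almost surely hyperplanes in $\operatorname{range}(\Xi^*)+\C\one$. Hence $Q_1-Q_0=\pm(v_0v_0^*-v_1v_1^*)$, where $v_0,v_1$ are their unit normals in that space.

The law of $v_iv_i^*$ is invariant under the orthogonal matrices that fix $\one$. Splitting $v_i$ into a multiple of $\one$ and real and imaginary parts orthogonal to $\one$, we see that its coordinates have $L^t$ norm at most $C_tJ^{-1/2}$. The same holds for $q$ orthonormal vectors rotated by a Haar orthogonal matrix. With $\eta=\max_i\|v_i\|_4^2$, we obtain
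\begin{equation}\label{deloc}
\E\eta^4\le C/J^2,\qquad \|(Q_1)_{jj}\|_{L^4}\le Cq/J .
\end{equation}

Write $Q_0=WW^*$ and $\varphi=\|\Phi_W\|+\eta$. For $v\in\{v_0,v_1\}$ we have $(vv^*)\circ Q_0=(D_vW)(D_vW)^*$, and by Cauchy--Schwarz
\[
\|D_vW\|^2\le\|v\|_4^2\max_{\|u\|=1}\|\Phi_W(uu^T)\|\le\varphi^2 .
\]
Also $\|(D_vW)^*x\|\le1$ when $\|x\|_\infty\le1$. Next, for $v,v'\in\{v_0,v_1\}$ we have $(vv^*)\circ(v'v'^*)=yy^*$ with $y=v\circ v'$, and $\|y\|\le\eta$, $\|y\|_1\le1$. Expanding $Q_1\circ Q_1$ therefore gives
\begin{equation}\label{meanpert}
\|Q_1\circ Q_1-Q_0\circ Q_0\|_\ito\le C\varphi,\qquad \|Q_1\circ Q_1\|\le C\varphi^2 .
\end{equation}

\paragraph{The effect of the estimated scalings.}
Suppose that $\|\delta\|_\infty\le1$, and write $Q_1=W_1W_1^*$. The range of $Q_2$ is that of $\Delta W_1$, where $\Delta=D_{e^{-\delta}}$ if $m\le p$ and $\Delta=D_{e^{\delta}}$ otherwise. So $Q_2=\Delta W_1GW_1^*\Delta$, with $G=(W_1^*\Delta^2W_1)^{-1}$ and $\|G\|\le e^2$. For real $x$,
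\[
\|W_1^*D_xW_1\|_F^2=\sum_{j,l}x_jx_l|(Q_1)_{jl}|^2\le\sum_jx_j^2(Q_1)_{jj}=:\|x\|_Q^2 .
\]
Hence $\|G-I\|_F\le C\|\delta\|_Q$. For $\|x\|_\infty\le1$, the matrix $M=\Phi_{W_1}^*x$ has operator norm at most one, so $\|GMG^T-M\|_F\le C\|\delta\|_Q$. Moreover,
\[
\big[(W_1GW_1^*)\circ(W_1GW_1^*)\big]x=\Phi_{W_1}(GMG^T).
\]
Together with \eqref{meanpert}, this shows that
\begin{equation}\label{decomp}
P_2\circ P_2=\theta yy^T+(\text{diagonal})+N,\qquad y_j=\Delta_{jj}^2\ge e^{-2},\qquad \|N\|_\ito\le C\nu\,\mathcal N,
\end{equation}
where $N$ is Hermitian and $\mathcal N=\nu^{-1}\big(\|N_0\|_\ito+\varphi+\varphi\|\delta\|_Q\big)$.

By Lemma \ref{lem:noise}, \eqref{deloc} and $\nu^2\ge1/J$, both $\E(\|N_0\|_\ito/\nu)^2$ and $\E(\varphi/\nu)^4$ are bounded. By H\"older's inequality, Theorem \ref{th:sc} and \eqref{deloc},
\[
\big\|\,\|\delta\|_Q^2\,\big\|_{L^2}\le\sum_j\|\delta_j\|_{L^8}^2\|(Q_1)_{jj}\|_{L^4}\le\frac{Cq}{\min\{k,J\}}\le C .
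\]
Thus $\E\mathcal N^2\le C$. No independence between $\delta$ and $Q_1$ is needed.

\paragraph{Conclusion.}
Let $\mathcal E=\{\|\delta\|_\infty\le1,\ \sigma\ge\sigma_0/40\}$. By \eqref{omega}, $\sigma_0$ is large. Theorem \ref{th:sc} with $t=6$, Lemma \ref{lem:signal} and $J\le k^2$ give
\[
\P(\mathcal E^c)\le CJ\min\{k,J\}^{-3}+C\omega\le C\eps .
\]
The matrix $X_{jl}=e^{-2i(\alpha_j-\alpha_l)}\hat X_{jl}$ solves \eqref{sdp} with $P_2$ in place of $\hat P$. On $\mathcal E$ we have $\theta\ge\sigma/(2J^2)$, so \eqref{decomp} and Lemma \ref{lem:sdp} give
\[
\frac1{J^2}\sum_{j,l}|X_{jl}-1|^2\le\frac{C\nu^2\mathcal N^2}{\theta^2J^3}\le C\,\frac{\sigma+1+2q^2/J}{\sigma^2}\,\mathcal N^2\le C\omega\,\mathcal N^2 .
\]
For the random index $l$ we have $|\sin(\hat\alpha_j-\alpha_j+\alpha_l)|\le|X_{jl}-1|$. Also, for any $l$,
\begin{equation}\label{anchor}
\Lr(\hat\alpha,\alpha)\le\frac4J\sum_j\sin^2(\hat\alpha_j-\alpha_j+\alpha_l).
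\end{equation}
Averaging over $l$ and taking expectations completes the proof. \qed

\subsection{Proof of Theorem \ref{th:low}}

The first step is a Bayesian form of the classical reduction by the triangular group \cite{JS}.

\begin{lemma}\label{lem:mask}
Put a prior on $(a,\alpha)$ and on $\Sigma\in\cC(r,\kappa)$, and let $Y$ be the $k\times J$ data matrix when $f=0$ and $b=0$. Split its rows into blocks $Y^1,Y^2,Y^3$, possibly empty, the first two having $\min\{k,J\}$ rows in all. Let the columns of $W$ be an orthonormal basis of $\ker Y^1$. For a bounded loss in $(a,\alpha)$ and any fixed $f$, the minimax risk over $\cC(r,\kappa)$ and the support of the prior on $(a,\alpha)$ is at least the Bayes risk when only $(Y^1,Y^2W)$ is observed.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:circ}(i), multiplying the noise by an independent random invertible matrix gives another prior on $\cC(r,\kappa)$. With $G,G'$ independent standard complex Gaussian matrices, we may thus replace $Y^2$ and $Y^3$ by
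\[
\tilde Y^2=Y^2+tGY^1,\qquad \tilde Y^3=Y^3+t'G'H,\qquad\text{where } H=\begin{pmatrix}Y^1\\ \tilde Y^2\end{pmatrix}.
\]
We may also multiply the noise by $t''$. As $t''\to\infty$, the data with mean curve $f$, divided by $t''$, converge in total variation to the data with mean curve $0$.

If $Y^3$ is not empty, $H$ is almost surely invertible, so $\tilde Y^3=(B'+t'G')H$ with $B'$ independent of $G'$. For each $B'$, the total variation distance between the laws of $B'+t'G'$ and $t'G'$ tends to $0$ as $t'\to\infty$. By dominated convergence, the joint law of $(a,\alpha)$ and the data is within $o(1)$ of one in which $\tilde Y^3$ is simulated from $H$. In the same way, $\tilde Y^2=Y^2WW^*+(B+tG)Y^1$ for some $B$ independent of $G$, and as $t\to\infty$ it can be simulated from $(Y^1,Y^2W)$. Take the three limits in this order.
\end{proof}

We give the parameters to be estimated independent priors as in (T5), on $[-1/25,1/25]$, and set the other deformation parameters to zero. For $j\ne l$, reveal all parameters except the $j$th, and project $a_l+\hat a_j-\hat a_l$ on this interval. For the angles, take the point of the interval nearest to $\alpha_l+\hat\alpha_j-\hat\alpha_l$ modulo $\pi$. The resulting squared error is at most a constant times the $(j,l)$ term of the loss, truncated at $1$. So by Lemma \ref{lem:mask} and (T5), if $(Y^1,Y^2W)$ has Fisher information at most $\mathcal I$ for each coordinate, the minimax risk is at least $c/(1+\mathcal I)$.

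\paragraph{Scalings.}
Let $\zeta$ consist of independent $\kappa$-variables, and let $Y^2$ be empty. Each column of $Y^1$ is a centered Gaussian vector in real dimension $2\min\{k,J\}$, multiplied by $e^{a_j}$. Hence $\mathcal I=4\min\{k,J\}$.

\paragraph{Rotations when $J_\star<J\le k$.}
Put $h=2(J-J_\star)$, a positive integer. We use blocks of sizes $J-h$, $h$ and $k-J$; note that $k-J\le J-h$ because $r\le k$. Let $\zeta^1$ be standard circular. Let $\zeta^2=U\xi$, where $\xi$ consists of $h$ independent $\kappa$-variables and the prior on $U$ is Haar measure on $U(h)$. Finally, let
\[
\zeta^3_i=\kappa\,\overline{\zeta^1_i}+\sqrt{1-\kappa^2}\,\xi'_i,\qquad i\le k-J,
\]
with $\xi'$ standard circular and $\zeta^1,\xi,\xi'$ independent. Then $\Gamma=I$, and $h+2(k-J)=r$ circularity coefficients are equal to $\kappa$.

The block $Y^1$ is independent of $Y^2$, and its law does not depend on $\alpha$. Choosing the basis $W$ uniformly, we may assume that $W$ is a Haar $J\times h$ frame. So is $\tilde W=D_{e^{i\alpha}}W$. Given $W$, the $h\times h$ matrix $X=(Y^2W)^T$ equals $X_0U^T$, where the columns $x$ of $X_0$ are i.i.d.\ centered Gaussian with
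\[
\E xx^*=I,\qquad \E xx^T=R:=\kappa\tilde W^T\tilde W,\qquad \|R\|\le1-\rho .
\]
Put $B=(I-R\bar R)^{-1}$. By Takagi's factorization, $x$ has density $\pi^{-h}(\det B)^{1/2}\exp(-x^*Bx+\re x^*BR\bar x)$. After integrating over $U$, the log-likelihood of $X$ is, up to a constant,
\[
\ell(R)=\frac h2\log\det B-\tr(X^*BX)+\psi(X^*BR\bar X),
\]
with $\psi$ as in Lemma \ref{lem:psi}. Write its differential on symmetric matrices as $\dot R\mapsto\re\tr(G\dot R)$, with $G$ symmetric. We have $\|B\|\le C$, and $\dot B=B(\dot R\bar R+R\overline{\dot R})B$ has trace norm at most $C\|R\|_F\|\dot R\|_F$. With Lemma \ref{lem:psi}, this gives
\[
\|G\|_F\le C\|R\|_F\big(h+\|X\|^2+\|X\|^4/h\big).
\]
Now $\E[\|X\|^8\mid W]\le Ch^4$. For a Haar unitary matrix $U'$ of size $J$, the entries of $U'^TU'$ have second moment $1/(J+1)$ off the diagonal and $2/(J+1)$ on it, so $\E\|R\|_F^2=\kappa^2h(h+1)/(J+1)$. Hence $\E\|G\|_F^2\le C\kappa^2h^4/J$.

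The score for $\alpha_j$ is the $j$th diagonal entry of the real symmetric matrix
\[
\mathcal S=-2\kappa\im(\tilde WG\tilde W^T).
\]
Its trace vanishes because $\ell(e^{it}R)=\ell(R)$. Replacing $\tilde W$ by $O\tilde W$, with $O\in O(J)$, changes neither $R$ nor the conditional law of $X$. So the law of $\mathcal S$ is invariant under orthogonal conjugation. By \eqref{sphere} below,
\begin{equation}\label{score}
\E\mathcal S_{jj}^2=\frac{2\,\E\|\mathcal S\|_F^2}{J(J+2)} .
\end{equation}
Therefore $\mathcal I\le C\kappa^4h^4/J^3$. This proves the claim, since for $J\le k$ the term $1/(\kappa^2k)$ in \eqref{rate} is the smaller one.

\paragraph{Rotations when $J\le J_\star$.}
For $J'=\lfloor J_\star\rfloor+1\le k$ we have $h\le2$, so the risk with $J'$ curves is at least $c$. By Lemma \ref{lem:sub}, the risk with $J$ curves is at least $c/8$.

\paragraph{Rotations when $J>k$.}
No rows need to be hidden. Let the first $r$ coordinates of $\zeta$ be $U\xi$ as above, now with $h=r$. Let the others be independent and circular, so that they carry no information. Write the first $r$ rows of $YD_{e^{-i\alpha}}$ as $\tilde Y=U\Xi$, where $\Xi$ consists of independent $\kappa$-variables. Up to a term free of $\alpha$, the log-likelihood is $\psi(\kappa'\tilde Y\tilde Y^T)$, where $\kappa'=\kappa/(1-\kappa^2)$.

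The score for $\alpha_j$ is $\mathcal S_{jj}$, where $\mathcal S=2\kappa'\im(\tilde Y^TG\tilde Y)$ and $G$ is the gradient of $\psi$ at $\kappa'\tilde Y\tilde Y^T$. Again $\mathcal S$ is traceless and its law is invariant under orthogonal conjugation, so \eqref{score} holds. By Lemma \ref{lem:psi},
\[
\|\mathcal S\|_F^2\le C\kappa^2\|\Xi\|^4\min\big\{r,\ \kappa^2\|\Xi\Xi^T\|_F^2/r^2\big\}.
\]
We have $\E\|\Xi\|^8\le CJ^4$ and, by (T1), $\big\|\,\|\Xi\Xi^T\|_F^2\,\big\|_{L^2}\le C(\kappa^2rJ^2+r^2J)$. Thus
\[
\mathcal I\le C\kappa^2\min\{r,\ \kappa^2J+\kappa^4J^2/r\}\le C\min\{\kappa^2k,\ \kappa^4J\}.
\]
Since $J-J_\star\ge\rho J/2$ in this case, we get $1/(1+\mathcal I)\ge c\,\eps(k,J)$. \qed

\subsection{Proof of Theorem \ref{th:curve}}

The square roots of $\Ls$ and $\Lr$ are pseudo-distances, so passing to $\check a$ and $\check\alpha$ multiplies the losses by at most $4$. The angles appearing in $\Lr(\check\alpha,\alpha)$ lie in $[-\pi/2,\pi/2]$, where $x^2\le\frac{\pi^2}4\sin^2x$. Since $\check a$ and $\check\alpha$ have mean zero, Theorems \ref{th:sc} and \ref{th:rot} give
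\[
\frac1J\sum_j\E\big[(\check a_j-a_j)^2+(\check\alpha_j-\alpha_j)^2\big]\le C\eps(k,J)+\bar a^2+\bar\alpha^2 .
\]
Let $z$ and $\check z$ be the averages of the $e^{a_j+i\alpha_j}$ and of the $e^{\check a_j+i\check\alpha_j}$. We have $|\check a_j|\le2A$ and $|\check\alpha_j|\le\pi/4$, so $|\check z|\ge e^{-2A}/\sqrt2$. Therefore $\E|z/\check z-1|^2$ satisfies the same bound, up to a factor depending on $A$. It remains to write
\[
\hat f-f_0=\Big(\frac z{\check z}-1\Big)\Pi_\lambda f+(\Pi_\lambda f-f_0)+\frac1{J\check z}\sum_je^{a_j+i\alpha_j}\Pi_\lambda\zeta_j,
\]
and to use $\|\Pi_\lambda f\|\le\|f_0\|$, the independence of the $\zeta_j$, and $\E\|\Pi_\lambda\zeta\|^2\le2\lambda\gamma_{\max}$. \qed

\section{Technical lemmas}\label{app:lem}

The first lemma bounds from below the signal contained in the squared projector.

\begin{lemma}\label{lem:signal}
Let $\Xi$ be an $m\times J$ matrix, $m<J$, with independent entries, those of row $i$ being $\kappa_i$-variables. Let $P$ be the projector on the range of $\Xi^*$. Put $p=J-m$, $q=\min\{m,p\}$, $s=\sum_i\kappa_i^2$ and $\sigma_0=sp^2/J^2$. If $\sigma_0$ exceeds a large absolute constant, then
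\[
\P\Big(\tr(P\bar P)-\frac{m^2}J<\frac{\sigma_0}{40}\Big)\le\frac{Cq}{J\sigma_0^2}.
\]
\end{lemma}

\begin{proof}
Since $s\le J$, the assumption implies that $p^2/J$ and $p$ are large. Let $W_i$ be an orthonormal basis of the kernel of the first $i$ rows, and let $T_i=\|W_i^TW_i\|_F^2$. Then $T_0=J$ and $T_m-p^2/J=\tr(P\bar P)-m^2/J$.

\emph{One step.} Condition on the first $i-1$ rows, and put $u=J-i+1$. By Takagi's factorization we may assume that $W_{i-1}^TW_{i-1}=\Lambda$ is diagonal, with entries $\lambda_n\in[0,1]$. The $i$th row multiplied by $W_{i-1}$ is a vector $z\in\C^u$ with independent coordinates, $z_n$ being a $\kappa_i\lambda_n$-variable. In these coordinates the new kernel is $v^\perp$, where $v=\bar z/\|z\|$. Completing $v$ to a unitary matrix, we find
\begin{equation}\label{step}
T_i=T_{i-1}-2\|\Lambda v\|^2+|v^T\Lambda v|^2 .
\end{equation}
For $t\ge0$ and $x=\kappa_i\lambda_n$,
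\[
\E e^{-t|z_n|^2}=\big((1+t)^2-x^2t^2\big)^{-1/2},\qquad \E z_n^2e^{-t|z_n|^2}=x\big((1+t)^2-x^2t^2\big)^{-3/2}.
\]
The first expression lies between $(1+t)^{-1}$ and $(1+2t)^{-1/2}$. So the negative moments of $\sum_{n'\ne n}|z_{n'}|^2$ are at most those of a $\chi^2_{u-1}$ variable. Writing $\|z\|^{-2}=\int_0^\infty e^{-t\|z\|^2}dt$ for the last of the following bounds, we obtain
\[
\E\frac{|z_n|^2}{\|z\|^2}\le\frac1{u-3},\qquad \E\frac{|z_n|^2}{\|z\|^4}\le\frac1{(u-3)(u-5)},\qquad \E\frac{z_n^2}{\|z\|^2}\ge\frac{\kappa_i\lambda_n}{u+1}.
\]
By \eqref{step} and Jensen's inequality, the conditional mean of $T_i$ is at least
\[
\frac{u-5}{u-3}\,T_{i-1}+\frac{\kappa_i^2T_{i-1}^2}{(u+1)^2}.
\]
The gradient of \eqref{step} in $z$ has norm at most $8\|\Lambda z\|/\|z\|^2$. By Poincar\'e's inequality, the conditional variance of $T_i$ is at most $CT_{i-1}/u^2$.

\emph{Summing the steps.} Put $\tau_i=JT_i/((J-i-3)(J-i-4))$, so that $\tau_0\ge1$. Let $\E_{i-1}$ and $\Var_{i-1}$ refer to conditioning on the first $i-1$ rows. The bounds above, together with $T_i\ge T_{i-1}-2$, become
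\[
\E_{i-1}\tau_i\ge\tau_{i-1}+\frac{\kappa_i^2\tau_{i-1}^2}{4J},\qquad \Var_{i-1}\tau_i\le\frac{CJ\tau_{i-1}}{(J-i+1)^4},\qquad \tau_i\ge\tau_{i-1}-\frac12 .
\]
Let $M_i$ be the martingale whose increment is $\tau_i-\E_{i-1}\tau_i$ if $\tau_{i-1}\le2$, and $0$ otherwise. Then $\E M_m^2\le CJq/p^4$. By Kolmogorov's inequality, $\max_i|M_i|\le s/(80J)$ outside an event of probability at most $CJ^3q/(s^2p^4)=Cq/(J\sigma_0^2)$. Assume that this bound holds.

If $\tau_i\le2$ for all $i<m$, then $\tau_i\ge1+M_i\ge1/2$ for all $i$, and so $\tau_m\ge1+M_m+s/(16J)$. Otherwise, let $i<m$ be the last index with $\tau_i>2$. Then $\tau_m\ge\tau_{i+1}+M_m-M_{i+1}\ge3/2-1/40$. In both cases $\tau_m\ge1+s/(20J)$, whence
\[
T_m-\frac{p^2}J\ge\Big(1+\frac s{20J}\Big)\frac{p^2-7p}J-\frac{p^2}J\ge\frac{\sigma_0}{20}-8\ge\frac{\sigma_0}{40}.\qedhere
\]
\end{proof}

The second lemma bounds the fluctuations. Recall that for $x$ uniform on the sphere of $\R^J$ and $S$ real symmetric,
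\begin{equation}\label{sphere}
\E(x^TSx)^2=\frac{(\tr S)^2+2\|S\|_F^2}{J(J+2)} .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $J\ge8$, let $Q^\circ$ be a fixed projector of $\C^J$ of rank $1\le q\le J/2$, and let $Q=OQ^\circ O^T$ with $O$ Haar on $O(J)$. Put $T=\tr(Q\bar Q)$ and $\nu^2=(T+1)/J+q^2/J^2$. Then $\E[Q\circ Q]$ depends only on $J$, $q$ and $T$, and its off-diagonal entries have a common real value $\theta$. Moreover,
\[
J(J-1)\theta\ge T-\frac{q^2}J-1,\qquad \E\|Q\circ Q\|^2\le C\nu^4,\qquad \E\|Q\circ Q-\E[Q\circ Q]\|_\ito^2\le C\nu^2 .
\]
\end{lemma}

\begin{proof}
\emph{The mean.} We have $\|\re Q\|_F^2=(q+T)/2$ and $T\le q$. By \eqref{sphere},
\[
\mu:=\E Q_{11}^2=\frac{q^2+q+T}{J(J+2)}\le3\nu^2 .
\]
Since $\sum_{j,l}Q_{jl}^2=T$, exchangeability gives $J(J-1)\theta=T-J\mu\ge T-q^2/J-1$.

\emph{The operator norm.} We compare $O$ with a Gaussian matrix through the polar decomposition, as in \cite{MP}. Let $G=OR$ be a standard real Gaussian $J\times J$ matrix, where $R=(G^TG)^{1/2}$ is independent of $O$. Denote its rows by $g_j^T$.

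The self-adjoint map $B\mapsto\E RBR$ commutes with orthogonal conjugation. So it acts on the irreducible space of traceless symmetric matrices by a scalar $c_J$, and $\E R^2=JI$. Taking $B=e_1e_2^T+e_2e_1^T$ gives $c_J=\E(R_{11}R_{22}+R_{12}^2)$. Since $R_{jj}\ge\|Ge_j\|^2/\|G\|$, we have $c_J\ge cJ$.

Write $Q^\circ=W^\circ W^{\circ*}$ and $W=OW^\circ$. For symmetric $M$ with $\|M\|_F\le1$, put $B=W^\circ MW^{\circ T}$. Then $|\tr B|\le\|W^{\circ T}W^\circ\|_F=\sqrt T$, and
\[
\Phi_W(M)=\diag(OBO^T)=\frac{\tr B}J\one+\frac1{c_J}\E\big[(g_j^TBg_j-\tr B)_{j\le J}\ \big|\ O\big].
\]
All these matrices $B$ are supported on the complexification of one real subspace of dimension $2q$. Let $h_j\sim N(0,I_{2q})$ be the projections of the $g_j$ on it, and let $\mathcal G$ be the matrix whose columns are the $h_jh_j^T-I$, seen as vectors of $\R^{4q^2}$. As $\Phi_W$ vanishes on antisymmetric matrices,
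\[
\|\Phi_W\|\le\sqrt{T/J}+CJ^{-1}\E[\|\mathcal G\|\mid O].
\]
The columns of $\mathcal G$ satisfy the hypothesis of (T3) with an absolute constant $\psi$, and $\E\max_j\|h_j\|^8\le C(q+\log J)^4$. Thus $\E\|\mathcal G\|^4\le C(q^2+J)^2$. By \eqref{Phi}, $\E\|Q\circ Q\|^2=\E\|\Phi_W\|^4\le C\nu^4$.

\emph{The diagonal fluctuations.} Changing the sign of a row of $O$ does not change $Q\circ Q$. So we may take $O$ Haar on $SO(J)$ and use (T2). In the direction of a skew-symmetric matrix $\Omega$, the derivative of $Q$ is $\Omega Q-Q\Omega$, and that of $Q_{jj}^2$ is at most $4Q_{jj}\|\Omega\|_F$ in absolute value. Hence $\sum_j\Var(Q_{jj}^2)\le C\mu$. This bounds the contribution of the diagonal.

\emph{The off-diagonal fluctuations.} Split $\{1,\dots,J\}$ into sets $\cA$ and $\cB$ of sizes $\lfloor J/2\rfloor$ and $\lceil J/2\rceil$. The off-diagonal part of a matrix is at most $4$ times the average of its $\cA\times\cB$ blocks over all such splits. It is therefore enough to treat one block. Put $t_j=\sum_{l\in\cB}Q_{jl}^2$ for $j\in\cA$, and write
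\[
(Q\circ Q)_{\cA\cB}-\theta\one\one^T=N_1+N_2,\qquad N_2=\big(t/|\cB|-\theta\one\big)\one^T .
\]

To bound $N_1$, fix $Q$ and rotate the coordinates in $\cB$ by an independent Haar matrix $O'\in SO(|\cB|)$. This preserves the law of $Q$ and leaves $t$ unchanged. For $x\in\C^\cA$ and $y\in\C^\cB$ with $\|x\|\le1$ and $\|y\|_\infty\le1$, the quantity $x^TN_1y$ becomes $\tr(D_yO'B_xO'^T)$ minus its mean over $O'$, where $B_x=Q_{\cA\cB}^TD_xQ_{\cA\cB}$. By \eqref{Phi},
\[
\|B_x\|_F\le\|W^TD_xW\|_F\le\|\Phi_W\|,
\]
where $x$ is extended by zero. So this function of $O'$ is $2\|\Phi_W\|$-Lipschitz. By (T2), its modulus exceeds $u\|\Phi_W\|$ with probability at most $4e^{-cJu^2}$. A union bound over $1/4$-nets of the two balls, which have $e^{CJ}$ points, gives $\E\|N_1\|_\ito^2\le C\E\|\Phi_W\|^2\le C\nu^2$.

Finally, $\E\|N_2\|_\ito^2=\sum_{j\in\cA}\Var t_j$. With $\Pi=D_{\one_\cB}$ we have $t_j=e_j^TQ\Pi\bar Qe_j$. Its derivative in the direction $\Omega$ has modulus at most $2\|\Omega\|_F(\|Q\Pi\bar Qe_j\|+Q_{jj})$. Also $\|Q\Pi\bar Q\|_F=\|\Phi_W^*\one_\cB\|_F\le\sqrt J\|\Phi_W\|$. By (T2),
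\[
\sum_{j\in\cA}\Var t_j\le\frac CJ\big(\E\|Q\Pi\bar Q\|_F^2+J\mu\big)\le C\nu^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sdp}
Let $H=\theta yy^T+D+N$, where $\theta>0$, $y_j\ge e^{-2}$, $D$ is real diagonal and $N$ is Hermitian. If $X$ maximizes $\sum_{j,l}H_{jl}X_{jl}$ over positive semidefinite matrices with unit diagonal, then
\[
\frac1{J^2}\sum_{j,l}|X_{jl}-1|^2\le\frac{C\|N\|_\ito^2}{\theta^2J^3}.
\]
\end{lemma}

\begin{proof}
Write $\bar X=BB^*$, where $B$ has unit rows, and let $u$ be the mean of these rows. Put
\[
\Upsilon=J^{-2}\sum_{j,l}(1-\re X_{jl})=1-\|u\|^2 .
\]
Since $|X_{jl}|\le1$, the quantity to be bounded is at most $2\Upsilon$. Let all rows of $B_0$ be equal to a unit vector in the direction of $u$. Then $B_0B_0^*=\one\one^T$ and $\|B-B_0\|_F^2=2J(1-\|u\|)\le2J\Upsilon$. By the optimality of $X$ and (T4),
\[
e^{-4}\theta J^2\Upsilon\le\tr\big(N(BB^*-B_0B_0^*)\big)=\re\tr\big((B-B_0)^*N(B+B_0)\big)\le C\sqrt{J\Upsilon}\,\|N\|_\ito.\qedhere
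\]
\end{proof}

\begin{lemma}\label{lem:sub}
Let $J>J_0\ge2$. An estimator of the rotations from $J_0$ curves with maximal risk $R$ yields an estimator from $J$ curves with maximal risk at most $8R$. This holds for the unrestricted parameters and for those of Theorem \ref{th:low}.
\end{lemma}

\begin{proof}
Draw $l$ uniformly and put $\hat\alpha_l=0$. For each $j\ne l$, draw a uniform set of $J_0$ indices containing $j$ and $l$. Apply the given estimator to these curves, and let $\hat\alpha_j$ be its estimate of $\alpha_j-\alpha_l$. If $j\neq l$ is also uniform, then the set is uniform and $(j,l)$ is a uniform pair in it. Hence $\E\sin^2(\hat\alpha_j-\alpha_j+\alpha_l)\le RJ_0/(J_0-1)\le2R$, and \eqref{anchor} concludes the proof.
\end{proof}

\begin{lemma}\label{lem:psi}
For $M\in\C^{h\times h}$, let $\psi(M)=\log\E\exp\re\tr(U^TMU)$, with $U$ Haar on $U(h)$. Then $\psi(e^{it}M)=\psi(M)$ for real $t$. The differential of $\psi$ at $M$ is $\dot M\mapsto\re\tr(G\dot M)$, where $G$ is symmetric and
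\[
\|G\|_F\le\min\{\sqrt h,\ C\|M\|_F/h\}.
\]
\end{lemma}

\begin{proof}
The invariance follows by replacing $U$ with $e^{it/2}U$. The matrix $G$ is a weighted average of the symmetric unitary matrices $UU^T$, so $\|G\|_F\le\sqrt h$. The exponent is a centered, $2\|M\|_F$-Lipschitz function of $U$. By Jensen's inequality and (T2), $0\le\psi(M)\le C\|M\|_F^2/h$. Since $\psi$ is convex, for $\|\dot M\|_F=\|M\|_F$ we get
\[
\re\tr(G\dot M)\le\psi(M+\dot M)-\psi(M)\le4C\|M\|_F^2/h .
\]
This proves the second bound for $M\neq0$, and by continuity for $M=0$.
\end{proof}

\end{document}
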